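\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Edit}{\operatorname{Edit}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Never a need to choose: Sublinear Query Approximation for Hereditary Editing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Never a need to choose}
\institute{}
\maketitle

\begin{abstract}
Ailon and Karnin showed that for two problems, feedback arc set in tournaments and $k$-correlation clustering, a polynomial time approximation scheme (PTAS) and sublinear query complexity can be had together. We prove that this is a general law. Take any hereditary class of labelled structures of arity $r$, and the problem of editing an input into the class with the fewest changes. If the problem has a PTAS, and if some algorithm of unlimited running time achieves some finite ratio with $o(n^r)$ queries, then it has a PTAS with $O(n^{r-c})$ queries, where $c>0$ depends on the class and the accuracy.

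The proof is a black box reduction. For every hereditary class, either any finite ratio requires $\Omega(n^r)$ queries, or every $\alpha$-approximation algorithm can be turned, with polynomial overhead, into an $(\alpha+\eps)$-approximation algorithm that reads a polynomially small fraction of the input. There is no additive error. For labels on pairs the reduction needs only $n^{1+o(1)}\poly(\alpha/\eps)$ queries, and for graphs and tournaments only $n\poly(\log n,\alpha/\eps)$.

The reduction builds a complete artificial input that has nearly the same cost differences as the real one. When the cost is low, this rests on showing that two solutions cannot differ in a scattered way. When it is high, it rests on an entropy argument that controls the set on which two solutions differ with error relative to the size of that set.
\end{abstract}

\section{Introduction}

We consider problems of the following form. Every $r$-element subset of an $n$-element set carries a label, such as the outcome of a comparison or of a similarity judgement. We must change as few labels as possible so that the result is consistent, for example with a ranking, a clustering or a tree. Labels are expensive to obtain. Following Ailon and Karnin \cite{AK}, we ask three things of an algorithm.
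\begin{enumerate}
\item[(R1)] Its running time is polynomial.
\item[(R2)] Its output costs at most $1+\eps$ times the optimum.
\item[(R3)] It reads $o(n^r)$ labels.
\end{enumerate}

For Minimum Feedback Arc-Set in Tournaments (MFAST) and $k$-Correlation Clustering ($k$-CC), the pairs (R1)+(R2) and (R2)+(R3) were first achieved by different algorithms, and \cite{AK} achieved all three requirements at once. That proof reworks the known approximation schemes from the inside. It leaves one wondering whether the two problems were lucky cases.

We show that they were not. Whenever consistency is preserved by deleting elements, (R1)+(R2) and (R2)+(R3) together imply (R1)+(R2)+(R3). Nothing needs to be known about how either of the two given algorithms works.

\subsection{Previous Work and Our Contribution}

Approximation schemes that read the whole input are due to Kenyon-Mathieu and Schudy for MFAST \cite{KMS}, to Giotis and Guruswami for $k$-CC \cite{GG}, and to Karpinski and Schudy for fragile constraint problems and for betweenness in tournaments \cite{KS1,KS2}. Query efficient multiplicative guarantees for MFAST and $k$-CC appear in \cite{Ailon,ABE,AK}. The framework of Ailon, Begleiter and Ezra \cite{ABE} is the closest to ours. It repeatedly minimizes an estimate of the cost relative to a current solution, and we borrow this iteration. Their estimate is a sparse weighted instance, on which an algorithm for complete inputs cannot be run.

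For general hereditary graph classes, the optimum can be estimated from few queries up to an \emph{additive} $\eps n^2$ (see \cite{HKLLS}). This says nothing when the optimum is $o(n^2)$. In property testing at large, time and query complexity can be far apart \cite{FPR}. The idea of converting a summary back into a legal input, so that any classical algorithm can be applied, was used by Assadi, Khanna and Putterman \cite{AKP} for sketches of correlation clustering. A sketch is computed from the entire input.

Our contribution is a reduction in the query model that preserves the approximation ratio. It applies to every hereditary class, of every arity, for which (R3) is compatible with a finite ratio at all. We know of no earlier result of this kind. It does not improve the logarithmic factors known for MFAST and $k$-CC themselves.

Several tools come from elsewhere. Our rigidity condition is a finite analogue of distality in model theory \cite{Simon}, and Lemma~\ref{lem:fragile} plays the part of fragility in \cite{KS1}. Lemma~\ref{lem:model} is a version of weak regularity \cite{FK,TTV}. The conditionally independent copies in Lemma~\ref{lem:key} are familiar from work on Sidorenko's conjecture \cite{Szegedy}. For two labels, the decomposition in Lemma~\ref{lem:tiling} is close to a theorem of Atminas \cite{Atminas}, whose proof also uses the facts we call (B) and (D).

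\section{Notations}

Fix an arity $r\ge2$ and a set $\Sigma$ of $q$ labels on which the permutations of $[r]=\{1,\dots,r\}$ act. Let $|V|=n$. A \emph{structure} $G$ on $V$ gives a label $G(x)\in\Sigma$ to each $r$-tuple $x$ of distinct vertices, so that permuting $x$ changes the label according to the action. Thus each $r$-set can be labelled in $q$ ways, independently of the others. Graphs and tournaments are the two cases with $r=q=2$. A \emph{query} reveals the label of one $r$-set. We write $G[S]$ for the structure induced on $S$. The family of $r$-sets on which $G$ and $H$ differ is $\Delta(G,H)$, and $d(G,H)=|\Delta(G,H)|$.

A class $\cP$ is \emph{hereditary} if it is closed under isomorphism and induced substructures. We assume that it has members of every size. In the problem $\Edit(\cP)$ the input is an arbitrary structure $G$, a solution is a member $H\in\cP$ on the same vertices, and its cost is $d(G,H)$. The least cost is $\OPT$. An \emph{$\alpha$-approximation algorithm} always returns a solution, and with probability at least $2/3$ its cost is at most $\alpha\OPT$.

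\begin{definition}
An $r$-set $e$ is \emph{free} in $H\in\cP$ if $\Delta(H,H')=\{e\}$ for some $H'\in\cP$. Let $s(n)$ be the largest number of free sets in a member with $n$ vertices. The class is \emph{rigid} if $s(n)=o(n^r)$.
\end{definition}

A free set stays free in each induced substructure containing it. By averaging, $s(n)/\binom nr$ is non-increasing. Hence a class that is not rigid has $s(n)=\Omega(n^r)$.

In MFAST the free pairs are the consecutive ones. In $k$-CC a free pair is a cluster of size two or a pair of singleton clusters. For betweenness, where a triple is labelled by its middle element in a linear order, the triples through any one vertex determine all others, so $s(n)=0$ for $n\ge4$. These three classes are rigid. Correlation clustering with no bound on the number of clusters is not, since every pair is free in the empty graph.

``With high probability'' (w.h.p.) means with probability $1-n^{-C}$, where the constant $C$ can be made as large as we wish by enlarging samples by a constant factor. Only polynomially many such events occur. We assume that $n$ exceeds a suitable constant, since otherwise the input can be read.

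\section{Statement of Results and Method Overview}

\begin{theorem}\label{thm:main}
Let $\cP$ be a hereditary class of arity $r$.
\begin{enumerate}
\item[(a)] If $\cP$ is not rigid, every algorithm for $\Edit(\cP)$ with a finite approximation ratio makes $\Omega(n^r)$ queries.
\item[(b)] If $\cP$ is rigid, then for all constants $\alpha\ge1$ and $\eps\in(0,1]$ there are $c>0$ and a polynomial time algorithm with the following property. Given any $\alpha$-approximation algorithm for $\Edit(\cP)$ as a black box, it makes $O(n^{r-c})$ queries and $O(\log^2n)$ calls to the black box, and with probability at least $1-n^{-3}$ it returns a solution of cost at most $(\alpha+\eps)\OPT$.
\end{enumerate}
\end{theorem}

The black box is run only on structures that the algorithm has built itself, so these calls cost no queries.

\begin{corollary}
Let $\cP$ be hereditary. Suppose that $\Edit(\cP)$ has a PTAS, and also an algorithm with finite ratio and $o(n^r)$ queries. Then it has a randomized PTAS with $O(n^{r-c})$ queries, where $c=c(\cP,\eps)>0$.
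\end{corollary}

For example, the PTAS for betweenness in tournaments \cite{KS2} yields one with $O(n^{3-c})$ queries. For labels on pairs we get a much smaller bound.

\begin{theorem}\label{thm:pairs}
Let $\cP$ be a rigid hereditary class of arity $2$. The guarantee of Theorem~\ref{thm:main}(b) can be achieved with
\[
n\cdot(\alpha/\eps)^{O(1)}\cdot2^{O(\sqrt{\log n\log\log n})}
\]
queries, and for graphs and tournaments with $n\cdot(\alpha\eps^{-1}\log n)^{O(1)}$ queries. The time spent outside the black box is $\poly(n,\alpha/\eps)$. Here $\alpha$ and $\eps$ may depend on $n$, and the implied constants depend only on $\cP$.
\end{theorem}

Both reductions keep a current solution $H$ and construct the following object.

\begin{definition}
A structure $G'$ is an \emph{$\eta$-surrogate} of $G$ at $H\in\cP$ if for every $H'\in\cP$ on $V$,
\begin{equation}\label{S1}
\big|[d(G,H')-d(G,H)]-[d(G',H')-d(G',H)]\big|\le\eta\big(d(G,H)+d(H,H')\big),
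\end{equation}
and in addition
\begin{equation}\label{S2}
d(G',H)-d(G,H)\le\eta\,d(G,H).
\end{equation}
\end{definition}

\begin{algorithm}
\caption{The reduction}\label{alg:main}
\emph{Input}: Query access to $G$, a black box of ratio $\alpha$, and $\eps\in(0,1]$.

Set $\eta=\eps/(40\alpha^2)$. Get a first solution $H$ by running the black box on an arbitrary structure on $V$. Repeat $\lceil r\log_2n\rceil$ times:
\begin{itemize}
\item Build an $\eta$-surrogate $G'$ of $G$ at $H$.
\item Run the black box $O(\log n)$ times on $G'$, and replace $H$ by the output closest to $G'$.
\end{itemize}
\emph{Output}: The last $H$.
\end{algorithm}

\begin{lemma}\label{lem:iterate}
If each surrogate is correct w.h.p., then w.h.p.\ the output of Algorithm~\ref{alg:main} costs at most $(\alpha+\eps)\OPT$.
\end{lemma}
\begin{proof}
Consider a round that replaces $H$ by $\hat H$, and let $H^*$ be optimal for $G$. Put $h=d(G,H)$ and $b=d(G',H)-h$, so that $b\le\eta h$. By (\ref{S1}) and the triangle inequality, every $H'\in\cP$ satisfies
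\[
|d(G',H')-d(G,H')-b|\le\eta(2h+d(G,H')).
\]
W.h.p.\ $d(G',\hat H)\le\alpha\,d(G',H^*)$. Therefore
\[
(1-\eta)\,d(G,\hat H)\le\alpha(1+\eta)\OPT+(\alpha-1)b+2(\alpha+1)\eta h,
\]
which gives $d(G,\hat H)\le\alpha(1+3\eta)\OPT+5\alpha\eta h$. This is at most $(\alpha+\eps)\OPT$ if $h\le4\alpha\OPT$, and at most $h/2$ otherwise. Costs are integers smaller than $n^r$, so the lemma follows.
\qed\end{proof}

The proof uses only that $H,\hat H,H^*\in\cP$. Both reductions therefore remain valid if solutions must obey arbitrary side constraints, such as precedences or cluster sizes, provided that the black box handles those constraints.

We build surrogates in Section~\ref{sec:low} when $d(G,H)$ is small and in Section~\ref{sec:high} when it is large. Section~\ref{sec:pairs} proves Theorem~\ref{thm:pairs} by making the same distinction locally, at all scales. On $r$-sets that we choose to ignore we will let $G'$ copy $H$, and we record the effect of this.
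\begin{enumerate}
\item[(A)] An $r$-set on which $G'=H$ contributes at most $0$ to the left side of (\ref{S2}). It contributes nothing to the expression in (\ref{S1}) unless it lies in $\Delta(G,H)\cap\Delta(H,H')$, and then at most $2$ in absolute value.
\end{enumerate}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Take $H\in\cP$ with $s(n)=\Omega(n^r)$ free sets. On a member of $\cP$, an algorithm with finite ratio returns its input with probability at least $2/3$. If it makes at most $Q$ queries, then on input $H$ some free set $e$ is queried with probability at most $Q/s(n)$. On a member that differs from $H$ only at $e$, it thus returns $H$ with probability at least $2/3-Q/s(n)$. Hence $Q\ge s(n)/3$.
\qed\end{proof}

\section{Query Efficient Surrogates for Low Cost}\label{sec:low}

From now on $\cP$ is rigid. Fix $t\ge2$ with $s(rt)<t^r$, and put $M=\binom{rt}r$. The finitely many members of $\cP$ on $rt$ vertices are built into the algorithm. In this section and the next, constants may depend on $\cP$ and $\eta$. Let $\kappa=n^{-\gamma}$, where the constant $\gamma\in(0,1/4)$ will be chosen in Section~\ref{sec:high}.

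\subsection{Two solutions cannot differ in a scattered way}

A vertex set $R$ disjoint from $e$ \emph{pins} $e$ in $H$ if $e$ is not free in $H[e\cup R]$. Call $e$ \emph{loose} if less than a $\kappa$ fraction of the $(rt-r)$-subsets of $V\setminus e$ pin it in the current solution $H$. The loose sets can be listed in polynomial time without queries.

A \emph{$t$-box} is an array of vertices $(x_i^j)_{i\in[r],j\in[t]}$. Its \emph{transversals} are the $t^r$ tuples $(x_1^{j_1},\dots,x_r^{j_r})$.

\begin{lemma}\label{lem:loose}
There are $O(\kappa^{1/t^r}n^r)$ loose sets.
\end{lemma}
\begin{proof}
Let $u$ be the fraction of tuples in $V^r$ that list a loose set. By Jensen's inequality, applied once in each coordinate, a uniformly random $t$-box has only loose transversals with probability at least $u^{t^r}$. The box repeats a vertex with probability $O(1/n)$. If it does not, then since $s(rt)<t^r$, some transversal is pinned by the other vertices of the box. For a fixed transversal, the probability that there is no repetition and that it is both loose and so pinned is at most $\kappa$. Hence $u^{t^r}\le t^r\kappa+O(1/n)$.
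\qed\end{proof}

For a family $F$ of $r$-sets and a set $f$ with $0\le|f|<r$, let $\deg_F(f)$ be the number of members of $F$ containing $f$. Put $\dens_F(f)=\deg_F(f)/\binom{n-|f|}{r-|f|}$.

\begin{lemma}\label{lem:fragile}
Let $H'\in\cP$ and $\Delta=\Delta(H,H')$. Every $e\in\Delta$ that is not loose has a proper subset $f$, possibly empty, with $\dens_\Delta(f)\ge\kappa/(2M)$.
\end{lemma}
\begin{proof}
If $R$ pins $e$, then $e\cup R$ contains a second member of $\Delta$, because otherwise $H'[e\cup R]$ would show that $e$ is free in $H[e\cup R]$. So for a random $(rt-r)$-subset $R$ of $V\setminus e$, the expected number of such members is at least $\kappa$. There are fewer than $M$ candidates. A candidate that meets $e$ in $f$ consists of $f$ and a uniformly random $(r-|f|)$-subset of $V\setminus e$. For large $n$ it lies in $\Delta$ with probability at most $2\dens_\Delta(f)$.
\qed\end{proof}

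\subsection{The surrogate}

\begin{proposition}\label{prop:low}
If $d(G,H)\le\kappa^2n^r$, then w.h.p.\ an $\eta$-surrogate at $H$ can be built in polynomial time with $O(n^{r-\gamma/t^r})$ queries.
\end{proposition}
\begin{proof}
Let $N=\Delta(G,H)$ and $\lambda=\eta\kappa/(2^{r+2}M)$. For each $f$ with $0<|f|<r$, query $O(\lambda^{-1}\log n)$ random $r$-sets containing $f$. By Chernoff's bound we can then mark some of the sets $f$ so that w.h.p.\ marked sets have $\dens_N(f)\ge\lambda/2$ and unmarked sets have $\dens_N(f)\le\lambda$. The empty set is left unmarked, and it too satisfies $\dens_N(\emptyset)=O(\kappa^2)\le\lambda$.

Read every $r$-set that is loose or contains a marked set. Let $G'$ equal $G$ on these sets and $H$ on all others. The number of $r$-sets containing a marked set is at most
\[
\frac2\lambda\sum_f\deg_N(f)\le\frac{2^{r+1}|N|}\lambda=O(\kappa n^r).
\]
Together with Lemma~\ref{lem:loose}, this gives the query bound.

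Condition (\ref{S2}) follows from (A). For (\ref{S1}), fix $H'$ and let $\Delta=\Delta(H,H')$. By Lemma~\ref{lem:fragile}, each $e\in N\cap\Delta$ on which $G'$ copies $H$ has an unmarked proper subset $f$ with $\dens_\Delta(f)\ge\kappa/(2M)$. Such an $f$ satisfies $\deg_N(f)\le(2M\lambda/\kappa)\deg_\Delta(f)$. Summing over these $f$, the number of such $e$ is at most $2^{r+1}M\lambda|\Delta|/\kappa=\eta|\Delta|/2$. Now apply (A).
\qed\end{proof}

\section{Query Efficient Surrogates for High Cost}\label{sec:high}

Here we imitate $G$ in the box norm, and then show that members of $\cP$ cannot tell the imitation from $G$. The difficulty is that $d(G,H)/n^r$ may still be polynomially small. The accuracy that we need in the box norm must therefore be polynomial in this quantity.

\subsection{Imitating the input}

For a real function $g$ on a product set $\Omega=X_1\times\dots\times X_r$, define
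\[
\|g\|_\square^{2^r}=\E_{x^0,x^1\in\Omega}\prod_{\omega\in\{0,1\}^r}g(x_1^{\omega_1},\dots,x_r^{\omega_r}).
\]
We use two standard consequences of the Cauchy--Schwarz inequality (see \cite{Gowers}). First, $\|\cdot\|_\square$ is a norm. Second, if $|f_i|\le1$ and $f_i$ does not depend on the $i$th coordinate, then
\begin{equation}\label{eq:cs}
|\E[g\,f_1\cdots f_r]|\le\|g\|_\square .
\end{equation}
Expectations are uniform unless stated otherwise. Let $G_\sigma(x)$ be the indicator of $G(x)=\sigma$, taken to be $0$ if $x$ repeats a vertex.

\begin{lemma}\label{lem:model}
Let $\Omega=V^r$, or let $r=2$ and $\Omega=X\times Y$ for disjoint $X,Y\subseteq V$. Let $\ell$ be the size of the smallest factor of $\Omega$, and let $\beta\in(0,1/2)$. In polynomial time and with $(|\Omega|/\ell)(\beta^{-1}\log n)^{O(1)}$ queries, one can w.h.p.\ find a labelling $G'$ of the $r$-sets of $\Omega$ such that, for every $\sigma$, the function $g_\sigma=G_\sigma-G'_\sigma$ on $\Omega$ satisfies
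\[
\|g_\sigma\|_\square\le\beta\qquad\text{and}\qquad|\E[g_\sigma H_\sigma]|\le\beta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:model}.

\subsection{A bound with relative error}

\begin{lemma}\label{lem:key}
For every $\delta>0$ there is $K=K(\cP,\delta)$ with the following property. Let $H,H'\in\cP$ and $\sigma,\sigma'\in\Sigma$, and suppose that
\[
F=\{x:H(x)=\sigma,\ H'(x)=\sigma'\}
\]
has density $p>0$ in $V^r$. Then every $g:V^r\to[-1,1]$ that vanishes on tuples with a repeated vertex satisfies
\[
|\E[g\one_F]|\le\delta p+(2/p)^K\big(\|g\|_\square+1/n\big).
\]
\end{lemma}
\begin{proof}
By rigidity there is $T\ge2$ with $s(rT)\le\delta T^r/4$.

\emph{A random box.} Draw $x=(x_1^1,\dots,x_r^1)$ uniformly from $F$. For $i=1,\dots,r$ in turn, let $z_i$ be the list of all variables drawn so far except $x_i^1$. Draw the entries of $R_i=(x_i^2,\dots,x_i^T)$ independently from the conditional law of $x_i^1$ given $z_i$. Put $R=(R_1,\dots,R_r)$, and let $\mu$ be the law of the $T$-box $(x,R)$.

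After step $i$ the joint law is invariant under permutations of $x_i^1,\dots,x_i^T$, since these are i.i.d.\ given $z_i$. Later steps preserve the invariance, because each draws from a conditional law of an invariant distribution. Hence all transversals play the same role under $\mu$.

Let $\psi_i=n^{T-1}\Pr(R_i\mid z_i)$, with $\psi_i=0$ if $z_i$ has probability zero. This function does not depend on $x_i^1$. The density of $\mu$ with respect to the uniform law is
\begin{equation}\label{eq:density}
p^{-1}\one_F(x)\,\psi_1\cdots\psi_r .
\end{equation}

\emph{The factors $\psi_i$ are rarely large.} Let $D_i$ be the Kullback--Leibler divergence of the joint law after step $i$ from the uniform law. Thus $D_0=\ln(1/p)$. By the chain rule, the conditional divergence of $x_i^1$ given $z_i$ is at most $D_{i-1}$, and so
\[
\E_\mu\ln\psi_i=D_i-D_{i-1}\le(T-1)D_{i-1}.
\]
It follows that $\E_\mu\ln\psi_i\le T^r\ln(1/p)$. Since $\psi_i$ is a conditional density, $\Pr_\mu(\psi_i<e^{-a})\le e^{-a}$ for $a\ge0$. So the negative part of $\ln\psi_i$ has mean at most $1$. Define $L$ by
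\[
\ln L=(2r/\delta)\big(T^r\ln(1/p)+1\big).
\]
Markov's inequality for the positive part gives $\Pr_\mu(\psi_i>L)\le\delta/(2r)$.

\emph{Most boxes are good.} Call the box \emph{good} if all $\psi_i\le L$, its vertices are distinct, and $R$ pins $x$ in both $H$ and $H'$. The first condition fails with probability at most $\delta/2$. By (\ref{eq:density}), the first holds and the second fails with probability $O(L^r/n)$. If the vertices are distinct, at most $2s(rT)$ transversals are free in the restriction of $H$ or of $H'$ to the box. By symmetry, the second condition holds and the third fails with probability at most $2s(rT)/T^r\le\delta/2$. As $\E[g\one_F]=p\,\E_\mu g(x)$, we obtain
\begin{equation}\label{eq:good}
|\E[g\one_F]|\le\delta p+O(L^r/n)+\Big|\E_R\,\E_x\Big[g(x)\chi_R(x)\prod_{i}\psi_i\one_{\psi_i\le L}\Big]\Big| .
\end{equation}
Here $R$ and $x$ are uniform, and $\chi_R(x)$ indicates that $x\in F$ and that the second and third conditions hold.

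\emph{Good boxes are controlled by the box norm.} Fix $R$. The \emph{$i$th type} of $x$ concerns the entries of $R$ and the coordinates of $x$ other than the $i$th. It records, by position, the equalities among these vertices and the labels that $H$ and $H'$ give to all $r$-tuples formed from them. The \emph{type} of $x$ is the list of these $r$ records. There are $O(1)$ types. The indicator of a type is a product of $r$ indicators, the $i$th of which does not depend on the $i$th coordinate.

Suppose that $\chi_R(x)=1$, and that $y$ has distinct coordinates and the same type as $x$. Then $y$ is disjoint from $R$. The bijection that fixes $R$ and sends $x$ to $y$ preserves the $H$-label of every $r$-set except possibly $x$. It must preserve that one too, since otherwise $x$ would be free in $H[x\cup R]$. The same holds for $H'$. The bijection is thus an isomorphism for both structures, and $\chi_R(y)=1$.

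Consequently, on the support of $g$ the function $\chi_R$ is a sum of indicators of types. By (\ref{eq:cs}), the last term of (\ref{eq:good}) is $O(L^r\|g\|_\square)$. Finally, any constant multiple of $L^r$ is at most $(2/p)^K$ for a suitable $K$.
\qed\end{proof}

\subsection{The surrogate}

\begin{proposition}\label{prop:high}
If the constant $\gamma$ is small enough and $d(G,H)\ge\kappa^2n^r/2$, then w.h.p.\ an $\eta$-surrogate at $H$ can be built in polynomial time with $O(n^{r-1/2})$ queries.
\end{proposition}
\begin{proof}
Put $\delta=\eta/2$, $K=K(\cP,\delta)$, $p_0=\eta\kappa^2/(4q^2)$ and $\beta=(p_0/2)^{K+1}$. Take $G'$ from Lemma~\ref{lem:model} with $\Omega=V^r$. As $K$ does not depend on $\gamma$, we can choose $\gamma$ so small that $\beta\ge1/n$ and the query bound holds.

Fix $H'\in\cP$. For $\sigma\ne\sigma'$ let $F_{\sigma\sigma'}$ be the set in Lemma~\ref{lem:key}, and let $p_{\sigma\sigma'}$ be its density. These densities sum to $r!\,d(H,H')/n^r$. The expression in (\ref{S1}) equals
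\[
\frac{n^r}{r!}\sum_{\sigma\ne\sigma'}\E\big[(g_\sigma-g_{\sigma'})\one_{F_{\sigma\sigma'}}\big].
\]
For $g\in\{g_\sigma,g_{\sigma'}\}$ we have $|\E[g\one_{F_{\sigma\sigma'}}]|\le\delta p_{\sigma\sigma'}+p_0$. This is trivial if $p_{\sigma\sigma'}\le p_0$, and otherwise it follows from Lemma~\ref{lem:key}. So the left side of (\ref{S1}) is at most
\[
2\delta\,d(H,H')+2q^2p_0n^r\le\eta\,d(H,H')+\eta\,d(G,H).
\]
The left side of (\ref{S2}) is $\frac{n^r}{r!}\sum_\sigma\E[g_\sigma H_\sigma]\le q\beta n^r\le\eta\,d(G,H)$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(b)]
In each round of Algorithm~\ref{alg:main}, estimate $d(G,H)$ to within $\kappa^2n^r/4$ from $O(\kappa^{-4}\log n)$ random queries. Use Proposition~\ref{prop:low} if the estimate is at most $3\kappa^2n^r/4$, and Proposition~\ref{prop:high} otherwise. W.h.p.\ the hypothesis of the chosen proposition holds, and we abort if its query bound is exceeded. Lemma~\ref{lem:iterate} gives the theorem with $c=\gamma/(2t^r)$.
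\qed\end{proof}

\section{Almost Linear Query Complexity for Pairs}\label{sec:pairs}

Now $r=2$, and $t$ still satisfies $s(2t)<t^2$. Constants depend only on $\cP$. A \emph{rectangle} is a set of pairs $X\times Y$ with $X\cap Y=\emptyset$. We view it as a matrix with rows $X$ and columns $Y$.

\subsection{The structure of solutions}

A sequence of distinct vertices $a_1,a_2,\dots$ is \emph{uniform} in $H$ if $H(a_i,a_j)$ is the same for all $i<j$. A \emph{needle} consists of two disjoint uniform sequences $(a_i)$ and $(b_j)$ of length $2t+1$ such that all the labels $H(a_i,b_j)$ agree, except that the central one, $H(a_{t+1},b_{t+1})$, is different. A \emph{$\sigma$-comatching} of size $m$ in a rectangle consists of rows $u_1,\dots,u_m$ and columns $v_1,\dots,v_m$ such that $H(u_i,v_j)=\sigma$ if and only if $i\ne j$.

\begin{lemma}\label{lem:needle}
No member of $\cP$ contains a needle. There is a constant $\tau\ge1$ that bounds the size of every comatching in every member.
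\end{lemma}
\begin{proof}
Given a needle, let $H_0$ be induced by the first $t$ terms of both sequences. For $i,j\in[t]$, take instead $t$ consecutive terms of each sequence so that the centres fall in positions $i$ and $j$. The result is a copy of $H_0$ with only the pair in position $(i,j)$ changed. So $H_0$ has at least $t^2>s(2t)$ free pairs, which is impossible.

By Ramsey's theorem, a large enough comatching contains one, indexed by $-2t,\dots,2t$, whose rows and columns both form uniform sequences. The rows of even index, with the columns of odd or zero index, form a needle.
\qed\end{proof}

The lemma has the following consequence in any rectangle of any member.
\begin{enumerate}
\item[(B)] There are at most $\tau$ rows such that every column with an entry other than $\sigma$ has such an entry in one of these rows. In particular, if each row has at most $z$ entries other than $\sigma$, then all these entries lie in at most $\tau z$ columns. The same holds with rows and columns exchanged.
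\end{enumerate}
Indeed, in a minimal set of rows with the covering property, each row has a column that only it covers. These rows and columns form a $\sigma$-comatching.

The \emph{load} of a family of rectangles is the largest number of them that use one vertex. A \emph{tiling} of $H$ is a partition of all unordered pairs into rectangles, called \emph{tiles}, on each of which $H$ is constant.

\begin{lemma}\label{lem:tiling}
Every $H\in\cP$ has a tiling of load at most $w$, computable in polynomial time, where $w=2^{O(\sqrt{\log n\log\log n})}$ in general and $w=(\log n)^{O(1)}$ if $q=2$.
\end{lemma}

The proof is in Appendix~\ref{app:tiling}. We next cut the tiles of the current solution $H$ into pieces in which the absence of needles can be exploited.

Let $m_0$ be a Ramsey number such that any $m_0$ vertices contain a uniform sequence of length $2t+1$. Put $\nu=(2m_0)^{-2t-1}$. Call $u\in A$ \emph{deep in $A$} if it is the centre of at least $\nu|A|^{2t}$ such sequences inside $A$. If $|A|\ge2m_0$, at least half the vertices of $A$ are deep. To see this, note that by double counting any $A'\subseteq A$ with $|A'|\ge|A|/2$ contains at least
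\[
\binom{|A'|}{2t+1}\Big/\binom{m_0}{2t+1}\ge\nu|A|^{2t+1}
\]
uniform sequences, and therefore contains a vertex that is deep in $A$.

Remove the deep vertices from $A$, then those that are deep in what remains, and so on. This splits $A$ into $O(\log n)$ \emph{layers} and a remainder of fewer than $2m_0$ vertices. Do this on both sides of each tile $A\times B$. A \emph{block} is the product of a layer of $A$ and a layer of $B$.

\begin{lemma}\label{lem:cover}
Let $X\times Y$ be a block of the tile $A\times B$, and let $a=\min\{|X|,|Y|\}$. Let $H'\in\cP$, and let $D$ be the number of pairs of $\Delta=\Delta(H,H')$ inside $A\cup B$. Then some set of $O(D/a)$ vertices meets every pair of $\Delta$ in the block.
\end{lemma}
\begin{proof}
Let $X$ be deep in $A'\subseteq A$ and $Y$ deep in $B'\subseteq B$. Take $(u,v)\in\Delta$ in the block, and draw $2t$ independent uniform vertices from each of $A'$ and $B'$. With probability at least $\nu^2$ they form, with centres $u$ and $v$, two sequences that are uniform in $H$. In that case $\Delta$ has another pair among these $4t+2$ vertices, or else $H'$ would contain a needle. A union bound gives
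\[
\nu^2\le4t\,\frac{\deg(u)+\deg(v)}a+\binom{4t}2\frac{2D}{a^2},
\]
where degrees count pairs of $\Delta$ inside $A\cup B$. If the last term is at least $\nu^2/2$, then $a=O(D/a)$ and we take the smaller side of the block. Otherwise every such pair $(u,v)$ has an endpoint of degree $\Omega(a)$, and there are $O(D/a)$ vertices of that degree.
\qed\end{proof}

\subsection{The surrogate}

Fix a block $X\times Y$, transposed if necessary so that $a=|X|\le|Y|$. Let $N$ be the set of its pairs on which $G\ne H$, and let $\zeta\in(0,1/2)$.

\begin{algorithm}
\caption{Labelling one block}\label{alg:block}
\begin{enumerate}
\item Query $O(|Y|\log n/(\zeta a))$ random entries in each row. Split $X$ into $O(\log n)$ sets $X_0,X_1,\dots$ so that rows in $X_0$ have at most $\zeta a$ entries of $N$, and for each $i\ge1$ the numbers of entries of $N$ in the rows of $X_i$ are within a factor $4$ of each other.
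\item For each nonempty $X_i$ and each column $v$, query $O(\zeta^{-2}\log n)$ random entries of $X_i\times\{v\}$. Select $Y_i\subseteq Y$ so that, within the rows $X_i$, columns in $Y_i$ have at least $\zeta^2|X_i|/2$ entries of $N$ and other columns have at most $\zeta^2|X_i|$.
\item On each $X_i\times Y_i$ define $G'$ by Lemma~\ref{lem:model} with $\beta=\zeta^3/w$. On the rest of the block let $G'=H$.
\end{enumerate}
\end{algorithm}

Steps 1 and 2 of Algorithm~\ref{alg:block} succeed w.h.p.\ by Chernoff's bound. In Step 1, a row count $z$ is estimated to within $\max\{z,\zeta a/4\}/3$. Rows with estimate at most $\zeta a/2$ go to $X_0$, and the others are grouped by the dyadic range of their estimate. The algorithm makes $|Y|(w\zeta^{-1}\log n)^{O(1)}$ queries.

\begin{lemma}\label{lem:block}
W.h.p.\ the following holds for all $H'\in\cP$, with $D$ as in Lemma~\ref{lem:cover}. The block contributes $O(\zeta)(|N|+D)$ in absolute value to the expression in (\ref{S1}), and at most $O(\zeta)|N|$ to the left side of (\ref{S2}).
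\end{lemma}
\begin{proof}
Consider first $X_i\times Y_i$. For a matrix $g$ on this rectangle, the fourth powers of the singular values sum to $|X_i|^2|Y_i|^2\|g\|_\square^4$. So each $g_\sigma$ has operator norm at most $\beta\sqrt{|X_i||Y_i|}$. A tiling of $H'$ from Lemma~\ref{lem:tiling} splits $X_i\times Y_i$ into rectangles $S\times S'$, with load at most $w$, on which $H'$ is constant. By Cauchy--Schwarz, $\sum\sqrt{|S||S'|}\le w\sqrt{|X_i||Y_i|}$. Hence the numbers of entries of $X_i\times Y_i$ at which $H'$ agrees with $G$ and with $G'$ differ by at most
\[
w\beta|X_i||Y_i|\le2\zeta\,|N\cap(X_i\times Y_i)|.
\]
This applies to $H$ as well, so these rectangles contribute $O(\zeta)|N|$ to both expressions.

Let $N_i=N\cap(X_i\times(Y\setminus Y_i))$ and $\Delta=\Delta(H,H')$. By (A), it remains to bound $\sum_i|N_i\cap\Delta|$. Every row and column has at most $\zeta a$ entries of $N_0$. So Lemma~\ref{lem:cover} gives $|N_0\cap\Delta|=O(\zeta D)$.

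Let $i\ge1$, and look only at the rows $X_i$. In a column with more than $\zeta|X_i|$ entries of $\Delta$, the number of entries of $N_i$ is at most $\zeta$ times the number of entries of $\Delta$. Such columns account for at most $\zeta|\Delta\cap(X_i\times Y)|$. For the other columns, note that within the block $\Delta$ consists of the entries at which $H'$ differs from the label of the tile. By (B) for $H'$, their entries of $\Delta$ lie in at most $\tau\zeta|X_i|$ rows. By Step 1, these rows contain at most $4\tau\zeta|N\cap(X_i\times Y)|$ entries of $N$. Summing over $i$ completes the proof.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:pairs}]
In each round of Algorithm~\ref{alg:main}, tile $H$ and form the blocks. In each tile $A\times B$, read the $O(|A|+|B|)$ pairs that lie in no block and let $G'=G$ on them. Run Algorithm~\ref{alg:block} on every block.

The blocks are disjoint, so their values $|N|$ sum to at most $d(G,H)$. A pair lies inside $A\cup B$ for at most $w$ tiles, and a tile has $O(\log^2n)$ blocks. So the values $D$ sum to $O(w\log^2n)\,d(H,H')$. By Lemma~\ref{lem:block}, $G'$ is w.h.p.\ an $\eta$-surrogate if $\zeta=\eta/(Cw\log^2n)$ for a large constant $C$. The side lengths of all blocks sum to $O(nw\log^2n)$, so a round makes $n(w\eta^{-1}\log n)^{O(1)}$ queries. Lemmas~\ref{lem:iterate} and~\ref{lem:tiling} finish the proof.
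\qed\end{proof}

\section{Discussion and Future Work}

An almost linear bound cannot hold for all rigid classes when $r\ge3$. Label each $r$-set by the parity of the number of its $(r-1)$-subsets that lie in a hidden family. The labels inside any $r+1$ vertices have even sum, so this class is rigid. It has $2^{\binom{n-1}{r-1}}$ members on $V$, so any finite ratio needs $\Omega(n^{r-1})$ queries.

We do not know whether the exponent $c$ in Theorem~\ref{thm:main} can be made independent of $\eps$ for $r\ge3$. The dependence enters only through $K$ in Lemma~\ref{lem:key}. We also do not know whether Lemma~\ref{lem:tiling} holds with polylogarithmic load for three or more labels. If it does, every rigid class of arity $2$ needs only $n\poly(\log n,\alpha/\eps)$ queries.

\begin{thebibliography}{99}

\bibitem{Ailon}
N.~Ailon.
\newblock An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity.
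\newblock {\em Journal of Machine Learning Research}, 13:137--164, 2012.

\bibitem{ABE}
N.~Ailon, R.~Begleiter, and E.~Ezra.
\newblock Active learning using smooth relative regret approximations with applications.
\newblock arXiv:1110.2136.

\bibitem{AK}
N.~Ailon and Z.~Karnin.
\newblock No need to choose: How to get both a PTAS and sublinear query complexity.
\newblock arXiv:1204.6588, 2012.

\bibitem{AKP}
S.~Assadi, S.~Khanna, and A.~Putterman.
\newblock Correlation clustering and (de)sparsification: Graph sketches can match classical algorithms.
\newblock In {\em STOC}, 2025.

\bibitem{Atminas}
A.~Atminas.
\newblock Classes of graphs without star forests and related graphs.
\newblock arXiv:1711.01483, 2017.

\bibitem{FPR}
R.~Ferreira~Pinto~Jr., D.~Palit, and S.~Raskhodnikova.
\newblock Computational complexity in property testing.
\newblock arXiv:2510.05927, 2025.

\bibitem{FK}
A.~Frieze and R.~Kannan.
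\newblock Quick approximation to matrices and applications.
\newblock {\em Combinatorica}, 19(2):175--220, 1999.

\bibitem{GG}
I.~Giotis and V.~Guruswami.
\newblock Correlation clustering with a fixed number of clusters.
\newblock {\em Theory of Computing}, 2:249--266, 2006.

\bibitem{Gowers}
W.~T. Gowers.
\newblock Hypergraph regularity and the multidimensional Szemer\'edi theorem.
\newblock {\em Annals of Mathematics}, 166:897--946, 2007.

\bibitem{HKLLS}
C.~Hoppen, Y.~Kohayakawa, R.~Lang, H.~Lefmann, and H.~Stagni.
\newblock On the query complexity of estimating the distance to hereditary graph properties.
\newblock arXiv:1912.01081, 2019.

\bibitem{KS1}
M.~Karpinski and W.~Schudy.
\newblock Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems.
\newblock arXiv:0811.3244, 2008.

\bibitem{KS2}
M.~Karpinski and W.~Schudy.
\newblock Approximation schemes for the betweenness problem in tournaments and related ranking problems.
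\newblock arXiv:0911.2214, 2009.

\bibitem{KMS}
C.~Kenyon-Mathieu and W.~Schudy.
\newblock How to rank with few errors.
\newblock In {\em STOC}, pages 95--103, 2007.

\bibitem{Simon}
P.~Simon.
\newblock Distal and non-distal NIP theories.
\newblock {\em Annals of Pure and Applied Logic}, 164(3):294--318, 2013.

\bibitem{Szegedy}
B.~Szegedy.
\newblock An information theoretic approach to Sidorenko's conjecture.
\newblock arXiv:1406.6738, 2014.

\bibitem{TTV}
L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
\newblock Regularity, boosting, and efficiently simulating every high-entropy distribution.
\newblock In {\em CCC}, 2009.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

Put $\theta=(\beta/2)^{2^r}$, and let $C$ be a large constant. If $\ell\le C/\theta$, read all of $\Omega$ and take $G'=G$. Otherwise we maintain a \emph{fractional labelling} $Z$, which gives each $r$-set a distribution over its labels. Let $Z_\sigma(x)$ be the probability that $x$ has label $\sigma$. The fractional labellings form a convex set containing $G$. Start from any of them. The potential $\Phi=\sum_\sigma\E(G_\sigma-Z_\sigma)^2$ is at most $2$.

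In one step, do the following for each $\sigma$, with $g=G_\sigma-Z_\sigma$. For $y\in\Omega$ define
\[
\varphi_y(x)=\prod_{\omega\ne0}g(x_1^{\omega_1},\dots,x_r^{\omega_r}),\qquad\text{where }x^0=x,\ x^1=y.
\]
Each factor is evaluated at a tuple that shares a coordinate with $y$. So $r|\Omega|/\ell$ queries reveal the whole function $\varphi_y$. Take as \emph{tests} the functions $\pm H_\sigma$, and $\varphi_y$ for $O(\theta^{-1}\log n)$ random $y$. For each test $\varphi$, estimate $\E[g\varphi]$ to within $\theta/8$ from $O(\theta^{-2}\log n)$ random queries.

If some estimate is at least $3\theta/8$, pick one such $\sigma$ and $\varphi$. Then $\E[g\varphi]\ge\theta/4$. Since $|\varphi|\le1$, adding $\theta\varphi/4$ to $Z_\sigma$ lowers $\Phi$ by at least $\theta^2/16$. Project the result orthogonally onto the set of fractional labellings. This is done separately for each $r$-set and does not raise $\Phi$. Rounding the distributions to $O(\log(1/\theta))$ bits keeps a decrease of $\theta^2/32$. So there are $O(\theta^{-2})$ steps.

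If no estimate reaches $3\theta/8$, stop. Every test then has $\E[g\varphi]<\theta/2$. Now $\E_y\E[g\varphi_y]=\|g\|_\square^{2^r}$. If this were at least $\theta$, a random $y$ would give $\E[g\varphi_y]\ge\theta/2$ with probability at least $\theta/2$. Hence w.h.p.\ we stop with $\|g\|_\square\le\beta/2$ and $|\E[gH_\sigma]|\le\beta/2$ for all $\sigma$.

Draw $G'$ from $Z$, independently for each $r$-set, and let $\xi_\sigma=G'_\sigma-Z_\sigma$. If the $2r$ coordinates of $x^0$ and $x^1$ are distinct, the $2^r$ factors in the definition of $\|\xi_\sigma\|_\square^{2^r}$ are independent with mean zero. So $\|\xi_\sigma\|_\square^{2^r}$ has mean $O(1/\ell)$. Likewise $(\E[\xi_\sigma H_\sigma])^2$ has mean $O(1/\ell)$. Since $\ell>C/\theta$, with probability at least $1/2$ we have $\|\xi_\sigma\|_\square\le\beta/2$ and $|\E[\xi_\sigma H_\sigma]|\le\beta/2$ for all $\sigma$. This can be checked without queries, so $O(\log n)$ attempts suffice w.h.p. The triangle inequality completes the proof.
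\qed

\section{Proof of Lemma~\ref{lem:tiling}}\label{app:tiling}

Halving $V$ recursively partitions the pairs into rectangles with load $O(\log n)$. It therefore suffices to tile one rectangle $X\times Y$. Its \emph{index} is the sum over $\sigma$ of the largest size of a $\sigma$-comatching in it. The index is at most $q\tau$ and does not grow in subrectangles. We need one more fact.
\begin{enumerate}
\item[(D)] If $(a,b)\in X\times Y$ and $H(a,b)\ne\sigma$, then
\[
\{u\in X:H(u,b)=\sigma\}\times\{v\in Y:H(a,v)=\sigma\}
\]
has smaller index than $X\times Y$.
\end{enumerate}
Indeed, the row $a$ and the column $b$ extend any $\sigma$-comatching in it.

Call a subrectangle \emph{simpler} if it is constant or has smaller index than $X\times Y$. We will partition $X\times Y$ into simpler rectangles with load $\Lambda$, where $\Lambda=2^{O(\sqrt{\log n\log\log n})}$ in general and $\Lambda=O(\log n)$ for $q=2$. Recursing on the nonconstant pieces then gives a tiling of load at most $\Lambda^{q\tau+1}$. Empty pieces are discarded. There are at most $n^2$ pieces at any stage, so the construction takes polynomial time.

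\subsection{Any number of labels}

\begin{claim}
Let $L\ge2$ be an integer, let $z\ge|Y|/L$, and let $\sigma\in\Sigma$. Then $X\times Y$ can be partitioned into $O(L^2\log n)$ simpler rectangles and $O(L)$ further rectangles. The latter have load $O(\log L)$, and in each of them every row has at most $\tau z$ entries equal to $\sigma$.
\end{claim}
\begin{proof}
Let $\Gamma(u)=\{v\in Y:H(u,v)=\sigma\}$ and $W_1=Y$. As long as some row has $|\Gamma(u)\cap W_i|>z$, let $a_i$ be such a row for which this number is smallest. Set $Y_i=\Gamma(a_i)\cap W_i$ and $W_{i+1}=W_i\setminus Y_i$. The process ends after $h\le L$ steps.

Let $j(u)$ be the largest $j$ with $|\Gamma(u)\cap W_j|>z$, or $0$ if there is none. For $j(u)\ge1$, the set $\Gamma(u)\cap W_{j(u)}$ contains more than a $1/L$ fraction of $Y$. So a greedy choice of $O(L\log n)$ columns meets all these sets. Let $b(u)$ be a chosen column in the set of $u$. Each entry of $X\times Y$ is of one of three kinds.

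First, for each $i$ and each chosen column $b$, consider $\{u:j(u)>i,\ b(u)=b\}\times Y_i$. If it is nonempty then $b\in W_{i+1}$, so $H(a_i,b)\ne\sigma$. By (D) it is simpler.

Second, consider $\{u:j(u)=i\}\times Y_i$. Each of its rows has $|\Gamma(u)\cap W_i|\ge|Y_i|$ by the choice of $a_i$, and $|\Gamma(u)\cap W_{i+1}|\le z$. So it has at most $z$ entries other than $\sigma$ in $Y_i$. By (B), the rectangle splits into a constant one and one with at most $\tau z$ columns. These narrow rectangles have load $1$.

Third, there are the entries $(u,v)$ with $v\in W_{j(u)+1}$. In each row at most $z$ of them equal $\sigma$. With $Y_{h+1}=W_{h+1}$, they form the union of $\{u:j(u)=j\}\times Y_i$ over $0\le j<i\le h+1$. Halving the range of indices recursively partitions this union into $O(L)$ rectangles with load $O(\log L)$.
\qed\end{proof}

Take $\log_2L=\lceil\sqrt{\log n\log\log n}\rceil$ and $z=|Y|/L$. Apply the claim with the first label, apply it with the second label to each of the further rectangles, and so on, keeping $z$ fixed. After all $q$ labels we have $L^{O(1)}\log n$ simpler rectangles and a remaining family of load $(\log L)^{O(1)}$. A row of a remaining rectangle has at most $\tau z$ entries of each label. So the rectangle has at most $q\tau z\le|Y|/\sqrt L$ columns.

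Repeat this on each remaining rectangle. None remains after $O(\log n/\log L)$ rounds. The simpler rectangles produced along the way have load
\[
\Lambda\le L^{O(1)}\log n\cdot(\log L)^{O(\log n/\log L)}=2^{O(\sqrt{\log n\log\log n})}.
\]

\subsection{Two labels}

Let $\Sigma=\{0,1\}$. Suppose first that some row $a$ has at least $|Y|/(4\tau)$ entries of each label. Let $Y_\sigma=\{v:H(a,v)=\sigma\}$, and let $X_\sigma$ be the set of rows with no entry $\sigma$ in $Y_{1-\sigma}$. By (B), there are at most $\tau$ columns of $Y_{1-\sigma}$ such that each row outside $X_\sigma$ has an entry $\sigma$ in one of them. By (D), $(X\setminus X_\sigma)\times Y_\sigma$ splits into at most $\tau$ simpler rectangles. The rows in $X_0\cap X_1$ agree with $a$ and give two constant rectangles. What remains is $(X_0\setminus X_1)\times Y_0$ and $(X_1\setminus X_0)\times Y_1$.

Suppose next that there is no such row. Group the rows by their majority label and apply (B) to both groups. All minority entries lie in a set $Y'$ of at most $|Y|/2$ columns. After removing two constant rectangles, only $X\times Y'$ remains.

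In both cases we have removed $O(1)$ simpler rectangles. The remaining ones share no vertex and have at most $(1-1/(4\tau))|Y|$ columns each. Repeating for $O(\log n)$ rounds gives $\Lambda=O(\log n)$.
\qed

\end{document}
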